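\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\calz}{{\mathcal Z}}
\newcommand{\calk}{{\mathcal K}}
\newcommand{\calp}{{\mathcal P}}
\newcommand{\calt}{{\mathcal T}}
\newcommand{\calu}{{\mathcal U}}
\newcommand{\veps}{\varepsilon}
\newcommand{\witi}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On stable limits for random coefficient INAR(1) processes without regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Roitershtein and Zhong obtained stable limits for the partial sums of the random coefficient INAR(1) process when the immigration $Z$ has a regularly varying tail. We determine how far this hypothesis can be weakened. If $Z$ has infinite variance and $0<\alpha<2$, the sums are attracted to an $\alpha$-stable law exactly when $ZR$ has a regularly varying tail of index $-\alpha$, where $R$ is an independent perpetuity generated by the thinning coefficients. Our main result is an example showing that this leaves room for very irregular immigration. For every $\alpha\in(0,2)$ and every $q>1$ close enough to one, we construct a law of the coefficients under which St.~Petersburg immigration, carried by the integer parts of the powers of $q$, produces an $\alpha$-stable limit. Yet the stationary tail is not regularly varying and the maxima have no non-degenerate limit law. As $q\downarrow1$, such coefficient laws can approximate any given law on $[0,1]$. For $q\ge 86$ there are none.
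\end{abstract}
{\em MSC2020: } 60F05, 60J80, 60K37, 60E10, 62M10.\\
\noindent
{\em Keywords:} INAR models, random environment, domains of attraction, St.~Petersburg distribution, perpetuities, Mellin transform.

\section{Introduction}
\label{intro}
This paper is about the partial sums of the {\em first-order random coefficient integer-valued autoregressive} process, RCINAR(1) for short, of Zheng, Basawa, and Datta \cite{zbd}. We ask how irregular its immigration can be if the sums are still to have a stable limit.

Take two independent i.i.d. sequences $\Phi=(\phi_n)_{n\in\zz}$ and $\calz=(Z_n)_{n\in\zz}$, with values in $[0,1]$ and in $\zz_+=\{0,1,\ldots\}$ respectively. The process is given by $X_0=0$ and
\begin{equation}
\label{model}
X_n=\phi_n\circ X_{n-1}+Z_n,\qquad n\in\nn .
\end{equation}
Here $\phi_n\circ x$ is the binomial thinning of \cite{svh}, a sum of $x$ Bernoulli variables with success probability $\phi_n$. All these Bernoulli variables are independent of each other and of $\calz$, given $\Phi$. Thus $X_n$ counts a population in which, at time $n$, each member survives with probability $\phi_n$ and a wave of $Z_n$ immigrants arrives. We write
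\[
S_n=X_1+\cdots+X_n,\qquad M_n=\max\{X_1,\ldots,X_n\},
\]
and let $X_\infty$ have the stationary law when it exists.

Roitershtein and Zhong \cite{rz} assume that $P(Z_0>t)$ is regularly varying with index $-\alpha$ and draw three conclusions. The tail of $X_\infty$ is regularly varying, $M_n$ has a Fr\'echet limit, and for $\alpha<2$ the sum $S_n$ has an $\alpha$-stable limit \cite[Theorems 2.5, 2.6, 2.11, 2.12]{rz}. The first conclusion is a discrete form of the Grincevi\v{c}ius--Grey theorem \cite{grin,grey}. Kevei \cite{kevei} has extended it, with a converse, to branching processes with immigration in a random environment. Stable limits for sums of related branching processes appear in \cite{bkp} for a constant environment and in \cite{bk} under Cram\'er's condition. These theorems, like the general ones of \cite{bjmw}, concern processes with regularly varying marginal laws.

We show that the third conclusion can hold while the other two fail. A wave of $Z$ immigrants contributes about $ZR$ to the sum, where $R$ is the mean lifetime of an individual given the environment. For immigration of infinite variance, $S_n$ has the same limit laws as a sum of independent copies of $ZR$ (Theorem~\ref{transfer}). So the question becomes whether multiplication by $R$ can remove the irregularities of $Z$. Our main result, Theorem~\ref{main}, says that for suitable coefficients it removes even the gaps of a St.~Petersburg law, provided that the ratio $q$ between successive atoms is close to one. Theorem~\ref{bound} shows that some restriction on $q$ is unavoidable.

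The closest earlier work is that of Jacobsen, Mikosch, Rosi\'nski, and Samorodnitsky \cite{jmrs}. They proved that an independent factor $Y>0$ with enough moments can hide a failure of regular variation of index $-\alpha$ precisely when $E[Y^{\alpha+i\theta}]=0$ for some real $\theta$. The link with zeros of the Mellin transform is therefore theirs. In their setting the factor is free, and one with many zeros is easy to write down. Ours must solve the equation $R=_D1+\phi_0R$, in which only the law of $\phi_0$ can be chosen. Moreover, one zero hides only a sinusoidal oscillation. Hiding the atoms of a St.~Petersburg law takes a full arithmetic progression of zeros. We do not know of an earlier construction of such a perpetuity.

We end the introduction with two remarks on why the example may be unexpected. First, a stable limit for the sums $Z_1+\cdots+Z_n$ is impossible for this immigration, and we will see that it is also impossible for $S_n$ when the coefficient is non-random. The limit is created by the random environment. Second, the continuous-time analogue of $R$, the exponential functional $I$ of a subordinator, has no such zeros at all. Indeed, Bertoin and Yor \cite{by} found an independent $J$ such that $IJ$ is standard exponential, so $E[I^s]E[J^s]=\Gamma(1+s)\ne0$ for $\re s>0$.

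\section{Statement of results}
\label{results}
We first identify the domain of attraction and apply the answer to St.~Petersburg immigration. We then state the existence theorem and the bound that limits it. The proofs are in Section~\ref{proofs}, except for those of two analytic lemmas, which are in the Appendix.

\paragraph{Assumptions and notation.}
Throughout the paper we assume
\begin{flushleft}
\emph{(A1)} $\quad P(\phi_0=1)<1$.
\end{flushleft}
The hypothesis of \cite{rz} that we want to remove is
\begin{flushleft}
\emph{(A2)} $\quad P(Z_0>t)$ is regularly varying with index $-\alpha$.
\end{flushleft}
Define
\[
R_k=1+\sum_{i=1}^\infty\phi_{k+1}\cdots\phi_{k+i},\qquad k\in\zz,
\]
and abbreviate $R=R_0$ and $Z=Z_0$. These two variables are independent, and by (A1) all moments of $R$ are finite. We use $\Rightarrow$ for convergence in distribution and $=_D$ for equality in distribution. A sequence $V_n$ {\em has a limit law} if $(V_n-c_n)/a_n$ converges to a non-degenerate distribution for some $a_n>0$ and $c_n\in\rr$.

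\paragraph{The domain of attraction.}
Let $\witi S_n$ be a sum of $n$ independent copies of $ZR$.
\begin{theorem}
\label{transfer}
Suppose that $E[Z^2]=\infty$, and let $a_n>0$ and $c_n\in\rr$ be arbitrary. Then $(S_n-c_n)/a_n$ converges in distribution if and only if $(\witi S_n-c_n)/a_n$ does, and the limits agree.
\end{theorem}
\begin{corollary}
\label{domain}
Suppose that $E[Z^2]=\infty$, and let $\alpha\in(0,2)$. Then $S_n$ has an $\alpha$-stable limit law if and only if
\begin{equation}
\label{B}
P(ZR>t)\ \text{ is regularly varying with index }-\alpha .
\end{equation}
In that case the ratio $P(Z>t)/P(ZR>t)$ stays bounded away from zero and infinity. If $E[R^{\alpha+i\theta}]\ne0$ for all $\theta\in\rr$, in particular if $\phi_0$ is non-random, then \eqref{B} is equivalent to (A2).
\end{corollary}
So the order of magnitude of the tail in (A2) is always necessary. What remains to be decided is how much regularity is.

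\paragraph{St.~Petersburg immigration.}
For $\alpha\in(0,2)$ and $q>1$, we say that $Z$ has the {\em St.~Petersburg$(\alpha,q)$ law} if
\[
Z=_D\lfloor q^G\rfloor,\qquad\text{where } G\in\nn\ \text{ and }\ P(G>k)=q^{-\alpha k},\quad k\in\zz_+ .
\]
The classical game has $\alpha=1$ and $q=2$. These laws are the standard examples outside every stable domain of attraction; see \cite{ml,kevei-lp}. The relevant condition on the coefficients is
\begin{equation}
\label{star}
E\bigl[R^{\alpha+2\pi ik/\log q}\bigr]=0\qquad\text{for all } k\in\zz\setminus\{0\}.
\end{equation}
It says that $\log_qR$ is exactly uniform modulo one once the law of $R$ is biased by $R^\alpha$.
\begin{proposition}
\label{peter}
Let $Z$ have the St.~Petersburg$(\alpha,q)$ law.
\begin{itemize}
\item[(a)] $S_n$ has a limit law if and only if \eqref{star} holds. In that case
\begin{equation}
\label{pareto}
\lim_{t\to\infty}t^\alpha P(ZR>t)=\frac{q^\alpha-1}{\alpha\log q}\,E[R^\alpha],
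\end{equation}
and $n^{-1/\alpha}(S_n-c_n)$ converges to a non-degenerate $\alpha$-stable law for suitable $c_n$.
\item[(b)] For every law of $\phi_0$, the tail of $X_\infty$ is not regularly varying and $M_n$ has no limit law.
\end{itemize}
\end{proposition}

\paragraph{The example.}
Condition \eqref{star} is an infinite system of nonlinear equations for the law of $\phi_0$. Our main result is that it has many solutions.
\begin{theorem}
\label{main}
Let $\alpha\in(0,2)$, and let $\calu$ be a non-empty weakly open set of probability measures on $[0,1]$. There is $q_0>1$ such that, for each $q\in(1,q_0)$, condition \eqref{star} holds for some law of $\phi_0$ in $\calu$. This law has a continuous density that vanishes near $1$.

Consequently, with this law and St.~Petersburg$(\alpha,q)$ immigration, $S_n$ has an $\alpha$-stable limit law, while $X_\infty$ does not have a regularly varying tail and $M_n$ has no limit law.
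\end{theorem}

\paragraph{A bound on the ratio $q$.}
The environment cannot fill gaps that are too wide.
\begin{theorem}
\label{bound}
Let $\alpha\in(0,2)$ and $q>1$. If \eqref{star} holds for some law of $\phi_0$, then
\begin{equation}
\label{qbound}
\frac{q^{\alpha/2}-q^{-\alpha/2}}{\alpha\log q}\le\frac{\sqrt{\Gamma(1+2\alpha)}}{\Gamma(1+\alpha)},
\end{equation}
and hence $q<e^{\pi\sqrt2}<86$. Thus, for St.~Petersburg$(\alpha,q)$ immigration with $q\geq86$, the sum $S_n$ has no limit law, whatever the law of $\phi_0$.
\end{theorem}
The laws in Theorem~\ref{main} come from a fixed point theorem and depend on $\alpha$ and $q$. We do not compute $q_0$, and the two theorems leave a range of $q$ undecided. In particular, we do not know whether the classical game admits such a law.

\section{Proof of the main results}
\label{proofs}
The four subsections below can be read independently. The construction is in Section~\ref{proof-main}. The letters $C$ and $c$ denote positive constants that may change from line to line.

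\subsection{Proof of Theorem~\ref{transfer} and Corollary~\ref{domain}}
As in \cite[Section~3.3]{rz}, we split the sum according to immigration waves. Let $\ell_{k,j}\in\nn$ be the number of generations for which the $j$-th immigrant of wave $k$ is present. We define it for all $j\in\nn$, so that $(\Phi,(\ell_{k,j}))$ is independent of $\calz$. Given $\Phi$, the $\ell_{k,j}$ are independent and $P(\ell_{k,j}>i\,|\,\Phi)=\phi_{k+1}\cdots\phi_{k+i}$. Hence
\[
E[\ell_{k,j}\,|\,\Phi]=R_k,\qquad P(\ell_{k,j}>i)=\varrho^i,\quad\text{where }\varrho=E[\phi_0]<1,
\]
and
\begin{equation}
\label{waves}
S_n=\sum_{k=1}^n\sum_{j=1}^{Z_k}\min\{\ell_{k,j},\,n-k+1\}.
\end{equation}
The sequence $(R_k)$ is stationary and ergodic. Also $\operatorname{Cov}(R_0,R_k)=\varrho^k\operatorname{Var}(R)$ for $k\ge0$, so $\operatorname{Var}(R_1+\cdots+R_n)=O(n)$.

\begin{lemma}
\label{tight}
Suppose that $E[Z^2]=\infty$ and that $(S_n-c_n)/a_n$ or $(\witi S_n-c_n)/a_n$ is tight. Then
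\begin{equation}
\label{T}
\lim_{K\to\infty}\,\sup_n\, nE\bigl[\min\{Z/(Ka_n),1\}^2\bigr]=0 .
\end{equation}
Moreover, $d_n:=E[\min\{Z,a_n\}]$ satisfies $n(d_n+d_n^2)/a_n^2\to0$.
\end{lemma}
\begin{proof}
Both sums have the form $\sum_{k\le n}h_k(Z_k)$, where the random functions $h_k$ are independent of $\calz$ and $|h_k(z)-h_k(z')|\ge|z-z'|$. For $S_n$ this follows from \eqref{waves}, and for $\witi S_n$ from $R\geq1$.

Let $(Z_k')$ be an independent copy of $\calz$ and put $\Delta_k=h_k(Z_k)-h_k(Z_k')$. Then $a_n^{-1}\sum\Delta_k$ is tight, and its law is unchanged if the $\Delta_k$ are multiplied by independent random signs. By the Paley--Zygmund inequality, the signed sum is at least $\frac12(\sum\Delta_k^2)^{1/2}$ in absolute value with conditional probability at least $3/16$. Therefore $a_n^{-2}\sum(Z_k-Z_k')^2$ is tight. Its Laplace transform at $K^{-2}$ tends to one as $K\to\infty$, uniformly in $n$, and is at most
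\[
\exp\Bigl(-\frac n2E\bigl[\min\{|Z_1-Z_1'|/(Ka_n),1\}^2\bigr]\Bigr).
\]
This gives \eqref{T} with $|Z_1-Z_1'|$ in place of $Z$. Now choose two atoms $z_0\ne z_1$ of $Z$. Conditioning on $Z_1'=z_0$ and on $Z_1'=z_1$, and using $z^2\le C[(z-z_0)^2+(z-z_1)^2]$, we get \eqref{T}.

Put $U(t)=E[\min\{Z,t\}^2]$. By \eqref{T}, $a_n\to\infty$ and $nU(a_n)/a_n^2$ is bounded. For any $A>0$ we have $d_n\le A+\sqrt{U(a_n)P(Z>A)}$. Since $U(a_n)\to\infty$, it follows that $d_n+d_n^2=o(U(a_n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{transfer}]
If either sequence converges, Lemma~\ref{tight} applies. We first show that
\begin{equation}
\label{reduce}
a_n^{-1}\Bigl(S_n-\sum_{k=1}^nZ_kR_k\Bigr)\to0\quad\text{in probability}.
\end{equation}
By \eqref{T}, $\sup_nnP(Z>Ka_n)\to0$ as $K\to\infty$. So we may replace each $Z_k$ by $\min\{Z_k,Ka_n\}$ for a fixed $K\ge1$. These variables have mean at most $Kd_n$. For $Y_n=\sum_{k\le n}\sum_{j\le Z_k}\ell_{k,j}$ we then have
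\begin{align*}
E|Y_n-S_n|&\le Kd_n\sum_{i\ge1}E[(\ell_{1,1}-i)^+]=o(a_n),\\
E\Bigl[\Bigl(Y_n-\sum_{k\le n}Z_kR_k\Bigr)^2\Bigr]&\le nKd_nE[\ell_{1,1}^2]=o(a_n^2),
\end{align*}
the second bound by conditioning on $(\Phi,\calz)$. This proves \eqref{reduce}.

Next write $E[e^{i\lambda Z/a_n}]=1+z_n(\lambda)$, where
\[
z_n(\lambda)=\frac{i\lambda d_n}{a_n}+\frac{g_n(\lambda)}n,\qquad
g_n(\lambda)=nE\bigl[e^{i\lambda Z/a_n}-1-i\lambda\min\{Z/a_n,1\}\bigr].
\]
By \eqref{T}, $|g_n(\lambda)|\le C(1+\lambda^2)$, and the functions $g_n$ are equicontinuous on compact sets. Indeed, the part of the expectation over $\{Z\le Ka_n\}$ is locally Lipschitz in $\lambda$, uniformly in $n$. The increment of the other part between $\lambda$ and $\lambda'$ is at most $(2+|\lambda-\lambda'|)\,nP(Z>Ka_n)$.

Fix $\lambda$. Since $|1+z_n|\le1$ and $\re z_n\le0$,
\[
E\Bigl|\prod_{k=1}^n\bigl(1+z_n(\lambda R_k)\bigr)-\exp\sum_{k=1}^nz_n(\lambda R_k)\Bigr|\le nE|z_n(\lambda R)|^2\to0 .
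\]
We claim that $\sum_{k\le n}z_n(\lambda R_k)-nE[z_n(\lambda R)]\to0$ in $L^1$. The terms linear in $R_k$ contribute $O(\sqrt n\,d_n/a_n)=o(1)$. For the other terms, any subsequence has a further subsequence along which $g_n\to g$ locally uniformly. Along it $E|g_n(\lambda R)-g(\lambda R)|\to0$, and the ergodic theorem applied to $g(\lambda R_k)$ proves the claim.

The product above is the conditional characteristic function of $a_n^{-1}\sum Z_kR_k$ given $\Phi$. The exponential is $1$-Lipschitz on the left half-plane, so
\[
E\Bigl[\exp\Bigl(\frac{i\lambda}{a_n}\sum_{k=1}^nZ_kR_k\Bigr)\Bigr]-\exp\bigl(nE[z_n(\lambda R)]\bigr)\to0 .
\]
The same argument applies with independent copies of $R$ in place of the $R_k$. Together with \eqref{reduce}, this shows that the characteristic functions of $(S_n-c_n)/a_n$ and $(\witi S_n-c_n)/a_n$ differ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{domain}]
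The first assertion follows from Theorem~\ref{transfer} and the classical description of stable domains of attraction \cite[Section XVII.5]{feller}.

Assume \eqref{B} and put $H(t)=P(ZR>t)$. Then $P(Z>t)\le H(t)$, and Potter's bound \cite[Theorem 1.5.6]{bgt} gives $H(t/r)\le Cr^{\alpha+1}H(t)$ for $r,t\ge1$. Hence
\[
H(t)\le P(Z>t/K)+CH(t)E[R^{\alpha+1};R>K].
\]
For large $K$ this gives $P(Z>t/K)\ge H(t)/2$, and the second assertion follows.

Finally, (A2) implies \eqref{B} by Breiman's lemma \cite{breiman}. For the converse we use \cite[Theorem 2.3 and Remark 2.4]{jmrs}: if $Y\ge1$ is independent of $Z\geq0$, has a finite moment of order greater than $\alpha$, and $E[Y^{\alpha+i\theta}]\neq0$ for all real $\theta$, then regular variation of $P(ZY>t)$ with index $-\alpha$ implies that of $P(Z>t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{peter}}
Here and below, $L=\log q$ and $\theta_k=2\pi k/L$.

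\medskip\noindent
{\bf (a)} Let $\beta$ be the $L$-periodic function equal to $e^{\alpha x}$ on $[0,L)$. Then $P(q^G>t)=t^{-\alpha}\beta(\log t)$ for $t\ge1$. Since $R$ has all moments,
\[
t^\alpha P(q^GR>t)=p(\log t)+o(1),\qquad p(x):=E[R^\alpha\beta(x-\log R)].
\]
The function $p$ is periodic, right-continuous, and bounded away from zero and infinity. Thus $P(q^GR>t)$ is regularly varying if and only if $p$ is constant. The Fourier coefficients of $p$ are
\[
\frac1L\int_0^Lp(x)e^{i\theta_kx}\,dx=\frac{q^\alpha-1}{L(\alpha+i\theta_k)}\,E[R^{\alpha+i\theta_k}].
\]
So $p$ is constant if and only if \eqref{star} holds, and it then equals the right side of \eqref{pareto}. Taking the integer part changes nothing, because
\[
P(ZR>t)\le P(q^GR>t)\le P(ZR>t-\sqrt t)+P(R>\sqrt t).
\]
In all cases $P(ZR>t)$ is of exact order $t^{-\alpha}$. Hence $ZR$ lies in a domain of attraction if and only if its tail is regularly varying, and Theorem~\ref{transfer} gives (a).

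\medskip\noindent
{\bf (b)} The variable $Z$ is stochastically dominated by an integer-valued variable whose tail is asymptotic to a multiple of $t^{-\alpha}$. By monotonicity and \cite[Theorem 2.5]{rz}, $P(X_\infty>t)=O(t^{-\alpha})$. On the other hand, $X_\infty=_DZ+\phi_0\circ X_\infty$ with independent terms. So for a fixed large $K$ and $z_k=\lfloor q^k\rfloor$,
\[
P(z_k\le X_\infty\le z_k+K)\ge\tfrac12P(G=k)\ge c\,z_k^{-\alpha}.
\]
For a regularly varying tail the left side would be $o(P(X_\infty>z_k))$, a contradiction.

Let $K_n=\max_{k\le n}Z_k$. For large $C$, the following hold with probability tending to one:
\begin{itemize}
\item $K_n\le n^{2/\alpha}$;
\item no immigrant of the first $n$ waves lives longer than $C\log n$;
\item no two of these waves that arrive within time $C\log n$ of each other both exceed $n^{3/(4\alpha)}$ in size.
\end{itemize}
Each follows from a union bound. Therefore $0\le M_n-K_n\le Cn^{3/(4\alpha)}\log n$ with probability tending to one.

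Fix $y>0$ and put $n_j=\lfloor yq^{\alpha j}\rfloor$. For $i\in\zz$ we have $(1-q^{-\alpha(j+i)})^{n_j}\to\exp(-yq^{-\alpha i})$ as $j\to\infty$. So $M_{n_j}/q^j$ converges to a law on $\{q^i:i\in\zz\}$ whose distribution function takes the values $\exp(-yq^{-\alpha i})$. These sets of values are disjoint for $y=1$ and $y=q^{\alpha/2}$, so the two limits are of different types. By the convergence of types theorem, $M_n$ has no limit law. \qed

\subsection{Proof of Theorem~\ref{main}}
\label{proof-main}
By Proposition~\ref{peter}, we only have to arrange \eqref{star}. We work on the logarithmic scale. Let
\[
\psi(t)=\log(e^t-1),\quad t>0,\qquad
(\calt g)(t)=\begin{cases}g(\psi(t))\psi'(t),&t>0,\\0,&t\le0.\end{cases}
\]
The map $\psi$ is an increasing bijection of $(0,\infty)$ onto $\rr$. Its derivative $\psi'(t)=(1-e^{-t})^{-1}$ is strictly decreasing and greater than one. If $V$ has density $g$, then $\log(1+e^V)$ has density $\calt g$. We look for probability densities $m$ of $\log\phi_0$ and $f$ of $\log R$ such that
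\begin{equation}
\label{goal}
f=\calt(m*f),\qquad\int e^{(\alpha+i\theta_k)t}f(t)\,dt=0\quad(k\ne0).
\end{equation}

To add a prescribed correction to $f$ by changing $m$, we have to undo a convolution with $f$. This looks like a division by the very transform that we want to vanish. Two facts get around the difficulty. First, $f$ vanishes on the negative axis, so deconvolution on a short interval involves $f$ only near zero. There we give $f$ a singularity of known strength, by giving $m$ a Gaussian left tail. Second, the error of this local deconvolution lies to the right of the correction, where $\psi'$ is smaller. In suitable norms the error is therefore smoother than the correction, and so negligible at the frequencies $\theta_k$ when $L$ is small.

\paragraph{Choice of parameters.}
Call $g$ a {\em Gevrey function} if $\sup|g^{(n)}|\le C^{n+1}(n!)^2$ for all $n$. This class is closed under products and contains Gaussian densities and cutoff functions \cite[Section 1.3]{horm}. Choose a Gevrey probability density $m_\calu$ with compact support in $(-\infty,0)$, and $\delta\in(0,1)$, with the following property: the law of $\phi_0$ is in $\calu$ whenever $\log\phi_0$ has a density $m\ge(1-\delta)m_\calu$. This is possible because laws with such densities $m_\calu$ are weakly dense.

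Choose $t_1\in(0,1/2)$ so small that, with
\[
u_1=\psi(t_1),\qquad u_3=u_1+t_1,\qquad u_4=u_3+1,
\]
the point $u_4$ lies to the left of the support of $m_\calu$. Put $t_3=\psi^{-1}(u_3)$, pick $t_2\in(t_1,t_3)$, and let $u_2=\psi(t_2)$. Now fix $a\in(0,t_1)$ so small that the positive numbers
\begin{equation}
\label{gain}
\lambda_j=\frac{\log\psi'(t_j)}{2a},\quad j=2,3,\qquad\text{satisfy}\qquad\lambda_2-\lambda_3\ge15 .
\end{equation}
Let $\gamma(v)=e^{-v^2/(4a)}$. Take a Gevrey cutoff $0\le\kappa_0\le1$ that equals one on $(-\infty,u_4]$ and vanishes on a neighborhood of $[0,\infty)$. Define
\[
m_0=(1-\delta)m_\calu+c_*\gamma\kappa_0,
\]
with $c_*>0$ chosen so that $\int m_0=1$. Then $m_0=c_*\gamma$ on $(-\infty,u_4]$, and $m_0=0$ on $[v_+,\infty)$ for some $v_+\in(u_4,0)$.

Put $T=-\log(1-e^{v_+})$, so that $\psi(T)=v_++T$. If $m$ is supported in $(-\infty,v_+]$ and $f$ in $[0,T]$, then $\calt(m*f)$ is supported in $[0,T]$. All these objects are now fixed, and constants may depend on them and on $\alpha$.

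\paragraph{A scale of norms.}
For $p\in\rr$, a smooth function $g$, and $y>0$, define
\[
\Lambda_n(p)=n!\,e^{an^2-2apn},\qquad
\|g\|_p=\sup_{n\ge0}\frac{\sup|g^{(n)}|}{\Lambda_n(p)},\qquad
W_p(y)=\inf_{n\ge0}\frac{\Lambda_n(p)}{y^n},
\]
and $W_p(0)=1$. We write $\|g\|_{p,J}$ when the derivatives are taken only on an interval $J$. The norms increase with $p$, and all are finite for Gevrey functions. The function $W_p$ is positive and non-increasing, and $W_p(y)=W_0(e^{2ap}y)$. The point of this Denjoy--Carleman scale is that a change of variable shifts the index $p$ by an amount determined by its derivative. We write $\widehat g(\omega)=\int e^{-i\omega u}g(u)\,du$.

\begin{lemma}
\label{calculus}
Let $p,p',\lambda\in\rr$, and let $J$ be a compact interval. The following hold with constants that do not depend on $g,g_1,g_2$.
\begin{itemize}
\item[(a)] $W_p(y)/W_{p'}(y)=y^{p'-p+o(1)}$ as $y\to\infty$. In particular, for all $y\ge0$,
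\[
W_p(y)\le C(1+y)^{p'-p+1}W_{p'}(y).
\]
\item[(b)] $\|g_1g_2\|_{p,J}\le C\|g_1\|_{p,J}\|g_2\|_{p,J}$.
\item[(c)] If $\Psi$ is real analytic near $J$ and $|\Psi'|\le e^{2a\lambda}$ on $J$, then
\[
\|(g\circ\Psi)\Psi'\|_{p-\lambda,J}\le C\|g\|_p .
\]
\item[(d)] If $g$ vanishes outside $J$, then for all complex $s$,
\[
\Bigl|\int e^{-su}g(u)\,du\Bigr|\le|J|\,\max_{u\in J}e^{-u\re s}\,\|g\|_p\,W_p(|s|).
\]
\item[(e)] If $g$ is continuous and integrable and $|\widehat g(\omega)|\le W_{p+3}(|\omega|)$ for all $\omega$, then $\|g\|_p\le C$.
\end{itemize}
\end{lemma}

\paragraph{The singularity at zero.}
For a probability measure $\nu$ on $[0,T]$, put
\[
f_\nu=c_*\calt(\gamma*\nu),\qquad F_\nu(s)=\int_0^\infty e^{-st}f_\nu(t)\,dt .
\]
Since $m_0=c_*\gamma$ on $(-\infty,u_1]$ and $a<t_1$,
\begin{equation}
\label{near}
\calt(m_0*\nu)=f_\nu\ \text{ on }[0,t_1],\qquad
\int_0^{a/2}f_\nu(t)\,dt\ge c_0:=\int_{-\infty}^{\psi(a/2)-T}m_0(v)\,dv>0 .
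\end{equation}
Let $\calp$ be the set of probability measures on $[0,T]$ with $\nu([0,a/2])\ge c_0$. The next lemma determines the strength of the singularity up to a shift of the index by two, however small $a$ is.

\begin{lemma}
\label{edge}
There are positive constants $K_0,\sigma,c$ such that, for every $\nu\in\calp$:
\begin{itemize}
\item[(a)] $\|\calt(m_0*\nu)\|_{-1}\le K_0$;
\item[(b)] $|F_\nu(s)|\ge c\,W_1(|s|)$ whenever $\re s\ge\sigma$.
\end{itemize}
\end{lemma}
Lemmas~\ref{calculus} and~\ref{edge} are proved in the Appendix.

\paragraph{The correction.}
Let $\veps\in(0,1]$ and $0<L\le\min\{1,(t_2-t_1)/2\}$. Both will be chosen later, and the constants below do not depend on them. Let $\calk$ be the set of triples $(\nu,f,w)$ such that
\begin{itemize}
\item[(i)] $\nu\in\calp$;
\item[(ii)] $f$ is a probability density that vanishes outside $[0,T]$, with $\|f\|_{-5}\le K_0+1$ and $f=f_\nu$ on $[0,t_1]$;
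\item[(iii)] $w=(w_k)_{k\ne0}$ is a complex sequence with $w_{-k}=\overline{w_k}$ and $|w_k|\le\veps W_{-2}(|\theta_k|)$.
\end{itemize}
We use weak convergence for $\nu$, uniform convergence for $f$, and coordinatewise convergence for $w$. The set $\calk$ is metrizable, and it is compact by the Arzel\`a--Ascoli theorem. It is convex because $f_\nu$ is linear in $\nu$. It contains $(\delta_0,\calt m_0,0)$ by \eqref{near} and Lemma~\ref{edge}(a).

Fix a Gevrey probability density $\chi$ supported in $[t_1,(t_1+t_2)/2]$. Let $\chi_L$ be its convolution with the uniform density on $[0,L]$. Then $\|\chi_L\|_p\le\|\chi\|_p$, and $\int\chi_L(t)e^{i\theta_kt}dt=0$ for $k\ne0$. Define the real function
\[
\eta_w(t)=e^{-\alpha t}\chi_L(t)\sum_{k\ne0}w_ke^{-i\theta_kt},
\]
which is supported in $[t_1,t_2]$. By Lemma~\ref{calculus}(a),
\[
|w_k||\theta_k|^n\le C\veps\,\theta_k^{-2}\,|\theta_k|^nW_{-5}(|\theta_k|)\le C\veps\,\theta_k^{-2}\Lambda_n(-5).
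\]
Summing over $k$ and using Lemma~\ref{calculus}(b), we obtain
\begin{equation}
\label{eta}
\|\eta_w\|_{-5}\le C\veps,\qquad\int e^{(\alpha+i\theta_k)t}\eta_w(t)\,dt=w_k\quad(k\ne0).
\end{equation}
The following lemma produces $\eta_w$ by a change of $m$, up to a smoother error.

\begin{lemma}
\label{control}
To each $(\nu,f,w)\in\calk$ one can assign a continuous real function $m_1$, supported in $[u_1,u_4]$, such that $\int m_1=0$, $\sup|m_1|\le C\veps$, and
\begin{equation}
\label{error}
\calt(m_1*f)=\eta_w+r,\qquad\|r\|_{-1}\le C\veps .
\end{equation}
The assignment is continuous for the uniform norm on $m_1$.
\end{lemma}
\begin{proof}
Let $g_w=(\eta_w\circ\psi^{-1})(\psi^{-1})'$, so that $\calt g_w=\eta_w$. This function is supported in $[u_1,u_2]$, where $(\psi^{-1})'\le e^{-2a\lambda_2}$. By Lemma~\ref{calculus}(c), $\|g_w\|_{\lambda_2-5}\le C\veps$.

Put $G_w(s)=\int e^{-su}g_w(u)\,du$. For $\re s\ge\sigma$, Lemma~\ref{calculus}(a),(d) and Lemma~\ref{edge}(b) give
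\begin{equation}
\label{ratio}
\Bigl|\frac{G_w(s)}{F_\nu(s)}\Bigr|\le C\veps\,e^{-u_1\re s}\,\frac{W_{\lambda_2-5}(|s|)}{W_1(|s|)}
\le C\veps\,e^{-u_1\re s}(1+|s|)^{7-\lambda_2}.
\end{equation}
Since $\lambda_2>15$, we may define a continuous real function by
\[
m^*(v)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}e^{sv}\,\frac{G_w(s)}{F_\nu(s)}\,ds .
\]
Moving the line of integration to the right shows that $m^*(v)=0$ for $v\le u_1$. Fubini's theorem and Laplace inversion give $m^**f_\nu=g_w$.

Fix a smooth, compactly supported $\kappa$ that equals one on $[u_1,u_3]$ and zero on $[u_4,\infty)$. Fix also a smooth probability density $\zeta$ supported in $[u_3,u_4]$. Set
\[
m_1=\kappa m^*-\Bigl(\int\kappa m^*\Bigr)\zeta .
\]
This function has the required support and integral, and $\sup|m_1|\le C\veps$ by \eqref{ratio}. The function $\kappa m^*$ is the product of the test function $\kappa(v)e^{\sigma v}$ and $e^{-\sigma v}m^*(v)$. The Fourier transform of the second factor is $(G_w/F_\nu)(\sigma+i\omega)$. Therefore
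\[
|\widehat m_1(\omega)|\le C\veps(1+|\omega|)^{7-\lambda_2}.
\]
By (ii) and Lemma~\ref{calculus}(a),(d),
\[
|\widehat m_1(\omega)\widehat f(\omega)|\le C\veps(1+|\omega|)^{7-\lambda_2}W_{-5}(|\omega|)\le C\veps\,W_{\lambda_2-13}(|\omega|).
\]
Lemma~\ref{calculus}(e) now yields
\begin{equation}
\label{conv}
\|m_1*f\|_{\lambda_2-16}\le C\veps .
\end{equation}

If $u\le u_3=u_1+t_1$, then $(m_1*f)(u)$ involves only the values of $m_1$ on $[u_1,u_3]$ and of $f$ on $[0,t_1]$. There $m_1=m^*$ and $f=f_\nu$. Hence $m_1*f=g_w$ on $(-\infty,u_3]$.

It follows that $r=\calt(m_1*f)-\eta_w$ is smooth, vanishes outside $[t_3,T]$, and equals $\calt(m_1*f)$ on $[t_3,T]$. On this interval $\psi'\le e^{2a\lambda_3}$. By \eqref{conv} and Lemma~\ref{calculus}(c), $\|r\|_{\lambda_2-16-\lambda_3}\le C\veps$. The index is at least $-1$ by \eqref{gain}, which proves \eqref{error}.

For fixed $s$ with $\re s=\sigma$, the value $G_w(s)$ is continuous in $w$, and
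\[
F_\nu(s)=c_*\iint(1+e^{v+x})^{-s}\gamma(v)\,dv\,\nu(dx)
\]
is continuous in $\nu$. The continuity of $m_1$ follows from \eqref{ratio} by dominated convergence.
\end{proof}

\paragraph{The fixed point.}
Given $(\nu,f,w)\in\calk$, let $m=m_0+m_1$ and define a new triple by
\[
\witi\nu(dt)=f(t)\,dt,\qquad\witi f=\calt(m*f),\qquad
\witi w_k=w_k-\int e^{(\alpha+i\theta_k)t}\witi f(t)\,dt .
\]
We check that it lies in $\calk$ if first $\veps$ and then $L$ are chosen small enough.

Condition (i) for $\witi\nu$ follows from \eqref{near}. For small $\veps$ we have $|m_1|\le c_*\gamma$ on $[u_1,u_4]$. Then $m$ is a probability density with $m\ge(1-\delta)m_\calu$, and $\witi f$ is a probability density on $[0,T]$. By \eqref{error},
\begin{equation}
\label{split}
\witi f=\calt(m_0*\witi\nu)+\eta_w+r .
\end{equation}
The last two terms vanish on $[0,t_1]$, so $\witi f=f_{\witi\nu}$ there. By Lemma~\ref{edge}(a), \eqref{eta}, and \eqref{error}, we have $\|\witi f\|_{-5}\le K_0+C\veps$. Fix $\veps$ so small that also $C\veps\le1$. Then (ii) holds.

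By \eqref{eta} and \eqref{split}, the term $w_k$ cancels in the definition of $\witi w_k$. Lemma~\ref{calculus}(d) gives
\[
|\witi w_k|=\Bigl|\int e^{(\alpha+i\theta_k)t}\bigl(\calt(m_0*\witi\nu)+r\bigr)(t)\,dt\Bigr|\le CW_{-1}(|\theta_k|).
\]
Now $W_{-1}(y)/W_{-2}(y)\to0$ as $y\to\infty$, and $|\theta_k|\ge2\pi/L$. So there is $L_0>0$ such that (iii) holds for $\witi w$ whenever $L<L_0$. Put $q_0=e^{L_0}$.

For $q\in(1,q_0)$ we have obtained a map of $\calk$ into itself. It is continuous. Indeed, along a convergent sequence of triples $m*f$ converges uniformly, by Lemma~\ref{control}. So $\witi f$ converges pointwise, and then uniformly, because its derivative is uniformly bounded. The convergence of $\witi\nu$ and $\witi w$ follows.

The Schauder--Tychonoff theorem provides a fixed point. There $\witi f=f$ and $\witi w=w$, and these are the two equations in \eqref{goal}. Let $\log\phi_0$ have the corresponding density $m$. Since $\phi_0\le e^{v_+}<1$, the equation $R=_D1+\phi_0R$, with independent factors on the right, has a unique solution. Hence $\log R$ has density $f$, and \eqref{star} holds. The law of $\phi_0$ lies in $\calu$. Its density $m(\log y)/y$ is continuous on $[0,1]$ and vanishes near $1$. \qed

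\subsection{Proof of Theorem~\ref{bound}}
The idea is that $\log R$ is too concentrated to be uniform modulo a long period. We first show that
\begin{equation}
\label{nbu}
P(R>x+y)\le P(R>x)P(R>y),\qquad x,y\ge0 .
\end{equation}
Let $\Pi_0=1$ and $\Pi_i=\phi_1\cdots\phi_i$, and let $\tau$ be the first $k$ with $\Pi_0+\cdots+\Pi_k>x$. Then $\{R>x\}=\{\tau<\infty\}$, and on this event
\[
R=\sum_{i<\tau}\Pi_i+\Pi_\tau R_\tau\le x+R_\tau .
\]
Given $\tau<\infty$, the variable $R_\tau$ has the law of $R$. This proves \eqref{nbu}.

Multiply \eqref{nbu} by $(xy)^{\alpha-1}$ and integrate over $x,y>0$. The result is the moment inequality for ``new better than used'' laws, familiar from reliability theory \cite{bp}:
\begin{equation}
\label{moment}
\frac{E[R^{2\alpha}]}{E[R^\alpha]^2}\le\frac{\Gamma(1+2\alpha)}{\Gamma(1+\alpha)^2}.
\end{equation}

Let $E_\alpha$ be the expectation under the law biased by $R^\alpha$. Choose $b\in\rr$ so that $e^{-\alpha b}E_\alpha[R^\alpha]=e^{\alpha b}E_\alpha[R^{-\alpha}]$. Then
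\[
E_\alpha\bigl[\cosh(\alpha(\log R-b))\bigr]=\frac{\sqrt{E[R^{2\alpha}]}}{E[R^\alpha]}.
\]
Under \eqref{star}, the distance from $\log R-b$ to $L\zz$ is uniform on $[0,L/2]$ for the biased law. This distance is at most $|\log R-b|$. So the left side is at least $\sinh(\alpha L/2)/(\alpha L/2)$, and \eqref{moment} gives \eqref{qbound}.

Finally, the product formulas for $\Gamma$ and $\sinh$ give
\[
\frac{\Gamma(1+2\alpha)}{\Gamma(1+\alpha)^2}=\prod_{n=1}^\infty\Bigl(1+\frac{\alpha^2}{n(n+2\alpha)}\Bigr)
<\prod_{n=1}^\infty\Bigl(1+\frac{\alpha^2}{2n^2}\Bigr)^2=\Bigl(\frac{\sinh(\alpha\pi/\sqrt2)}{\alpha\pi/\sqrt2}\Bigr)^2 .
\]
Since $\sinh(x)/x$ increases for $x>0$, we conclude that $L<\pi\sqrt2$. The last assertion of the theorem follows from Proposition~\ref{peter}(a). \qed

\section*{Appendix: Proof of two auxiliary lemmas}
\subsection*{Proof of Lemma~\ref{calculus}}
{\bf (a)} The ratio of consecutive terms of the sequence $\Lambda_n(p)y^{-n}$ is $(n+1)e^{a(2n+1-2p)}/y$, which increases with $n$. So the infimum is attained at an index $n_p(y)\sim(\log y)/(2a)$. Using the index $n_{p'}(y)$ in the definition of $W_p(y)$, we get
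\[
W_p(y)\le W_{p'}(y)\,e^{2a(p'-p)n_{p'}(y)}=W_{p'}(y)\,y^{p'-p+o(1)}.
\]
Exchanging $p$ and $p'$ gives the reverse bound.

\medskip\noindent
{\bf (b)} This follows from the Leibniz rule, since
\[
\sum_{j=0}^n\binom nj\frac{\Lambda_j(p)\Lambda_{n-j}(p)}{\Lambda_n(p)}=\sum_{j=0}^ne^{-2aj(n-j)}\le2\sum_{j\ge0}e^{-2aj^2}.
\]

\medskip\noindent
{\bf (c)} By analyticity, there is $B$ such that $|\Psi^{(j)}|/j!\le e^{2a\lambda}B^{j-1}$ on $J$ for all $j\ge1$. Put $h=e^{-2a(p-\lambda)}$. We use Fa\`a di Bruno's formula and the inequality $j^2\le n^2-n(n-j)$ for $j\le n$. On $J$, for $n\geq1$,
\begin{align*}
\frac{|(g\circ\Psi)^{(n)}|}{n!}&\le\|g\|_p\sum_{j=1}^n\binom{n-1}{j-1}e^{aj^2}h^jB^{n-j}\\
&\le\|g\|_p\,e^{an^2}h^n\bigl(1+Bh^{-1}e^{-an}\bigr)^{n-1}.
\end{align*}
The last factor is bounded in $n$, so $\|g\circ\Psi\|_{p-\lambda,J}\le C\|g\|_p$. Now apply (b) to the product with the analytic function $\Psi'$.

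\medskip\noindent
{\bf (d)} Integrate by parts $n$ times and take the infimum over $n$.

\medskip\noindent
{\bf (e)} By (a), $|\omega|^n|\widehat g(\omega)|\le C(1+|\omega|)^{-2}\Lambda_n(p)$. Apply Fourier inversion. \qed

\subsection*{Proof of Lemma~\ref{edge}}
All estimates below are uniform in $\nu\in\calp$. Let $D=\{z:\re z\ge0,\ |\im z|\le1\}$. Writing $\psi(z)=\log z+\log((e^z-1)/z)$, we see that
\[
f_\nu(z)=c_*\psi'(z)\int\gamma(\psi(z)-x)\,\nu(dx)
\]
is holomorphic near $D\setminus\{0\}$. It has Gaussian decay as $\re z\to\infty$ in $D$, because $\psi(z)=z+o(1)$ there.

Let $z=\xi e^{-i\vartheta}$ with $0<\xi\le1$ and $|\vartheta|\le\pi/2$. Then $\psi(z)=\log\xi-i\vartheta+O(\xi)$ and $z\psi'(z)=1+O(\xi)$. Expanding the square in the exponent, and writing $v=\log\xi-x$, we obtain
\begin{equation}
\label{ray}
zf_\nu(z)=c_*e^{\vartheta^2/(4a)}\int\gamma(v)\,e^{i\vartheta v/(2a)}\bigl(1+O(\sqrt\xi)\bigr)\,\nu(dx).
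\end{equation}
Since $v\le\log\xi\le0$, this implies $|f_\nu(z)|\le C\xi^{-1}\gamma(\log\xi)$, which is $O(\xi^j)$ for every $j$.

\medskip\noindent
{\bf (a)} The last bound and Cauchy's estimate on the disc $|z-t|\le t/2$ show that all derivatives of $f_\nu$ tend to zero as $t\downarrow0$.

For $0<t\le t_1$, apply Cauchy's formula on the boundary of the half-disc $\{|z|\le1,\ \re z\ge0\}$. On the arc $|z-t|\ge1/2$, and on the diameter $|z-t|\ge|z|$. Therefore
\[
\frac{|f_\nu^{(n)}(t)|}{n!}\le C2^n+C\int_0^\infty\xi^{-n-2}\gamma(\log\xi)\,d\xi\le Ce^{a(n+1)^2}\le C\frac{\Lambda_n(-1)}{n!}.
\]
By \eqref{near}, this gives the required bound on $[0,t_1]$. On $[t_1,T]$ it follows from Lemma~\ref{calculus}(c), since $\|m_0*\nu\|_p\le\|m_0\|_p<\infty$ for every $p$. Outside $[0,T]$ the function vanishes.

\medskip\noindent
{\bf (b)} For $y>0$, let
\[
A(y)=\int_\rr\exp(-ye^v)\gamma(v)\,dv,
\]
and let $\pi_y$ be the probability measure with density proportional to the integrand. Define $N=N(y)>0$ by $y=Ne^{2aN}$, and put $v_y=-2aN$. At $v=v_y+u$ the integrand equals
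\[
e^{-N-aN^2}\exp\bigl(-N(e^u-1-u)-u^2/(4a)\bigr).
\]
By Laplace's method, as $y\to\infty$,
\begin{equation}
\label{laplace}
A(y)\sim\sqrt{2\pi/N}\,e^{-N-aN^2},\qquad v-v_y\to0\ \text{ in }\pi_y\text{-probability}.
\end{equation}
We need three further facts. First, from $\log y=\log N+2aN$,
\begin{equation}
\label{lip}
|v_{ye^x}-v_y|\le x,\qquad x\ge0 .
\end{equation}
Second, $ye^v\to\infty$ in $\pi_y$-probability, so
\begin{equation}
\label{decay}
\frac{A(ye^{a/2})}{A(y)}=\int\exp\bigl(-(e^{a/2}-1)ye^v\bigr)\,\pi_y(dv)\to0 .
\end{equation}
Third, Stirling's formula with $n=\lfloor N\rfloor$ gives
\[
W_0(y)\le n!\,e^{an^2}y^{-n}\le C\sqrt N\,e^{-N-aN^2}\le CNA(y).
\]
Since $N=O(\log y)$, Lemma~\ref{calculus}(a) shows that, for large $y$,
\begin{equation}
\label{AW}
A(ye^{a/2})\ge c\,W_{1/4}(y)/\log y\ge c\,W_1(y).
\end{equation}

Now let $s=ye^{i\vartheta}$ with $|\vartheta|\le\pi/2$. In the integral defining $F_\nu(s)$, replace the positive axis by the segment from $0$ to $e^{-i\vartheta}$, followed by the horizontal half-line to the right. On the half-line $\re(sz)\ge y$, so it contributes $O(e^{-y})$. On the segment $sz=y\xi$. We insert \eqref{ray} and substitute $\xi=e^{v+x}$. By \eqref{laplace}, applied at $ye^x$,
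\[
F_\nu(s)=c_*e^{\vartheta^2/(4a)}\int A(ye^x)\Bigl(\exp\frac{i\vartheta v_{ye^x}}{2a}+o(1)\Bigr)\nu(dx)+O(e^{-y})
\]
as $y\to\infty$, where the $o(1)$ is uniform in $\vartheta$ and $x\in[0,T]$.

For $x\le a$, the phase differs from its value at $x=0$ by at most $\pi/4$, by \eqref{lip}. Hence, for large $y$, the integral over $[0,a]$ has modulus at least
\[
\frac12\int_{[0,a]}A(ye^x)\,\nu(dx)\ge\frac{c_0}2A(ye^{a/2}).
\]
The integral over $(a,T]$ has modulus at most $2A(ye^a)$, which is $o(A(ye^{a/2}))$ by \eqref{decay}. Finally, $W_1(y)\ge\exp(-C\log^2y)$ for large $y$, so $e^{-y}=o(W_1(y))$.

With \eqref{AW}, this gives $|F_\nu(s)|\ge cW_1(|s|)$ for all $s$ in the right half-plane with $|s|$ large enough. Taking $\sigma$ large proves (b). \qed

\end{document}
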